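# Rademacher Risk Bounds with Individual Chernoff Deviations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Rademacher risk bound adds a complexity term and a confidence term to an empirical cost. We show that the confidence term can be taken to be the Chernoff deviation of the single function under consideration, as if that function had been fixed before the data were seen. For nonnegative costs, which need not be bounded, this holds with a small explicit remainder and with a coefficient of the Rademacher complexity that is arbitrarily close to one. For arbitrary integrable costs it holds with no remainder, at the price of a constant and a logarithmic factor on the empirical Rademacher complexity. We prove that this logarithm is necessary. Consequences include a finite-sample Sanov theorem and risk bounds for classification, heavy-tailed costs and kernel methods.

**Keywords:** Error Bounds, Rademacher Averages, Chernoff Bounds, Unbounded Losses

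## 1. Introduction

An error bound that holds throughout a class of functions must pay for two things: the freedom to choose a function after seeing the data, and the chance of an unrepresentative sample. This paper asks how small the second payment can be.

Let $Z_1,\dots,Z_n$ be independent with law $P$, and write $Ph$ and $P_nh$ for the mean and the sample mean of $h$. With independent uniform signs $\sigma_i$, the Rademacher complexities of a class $H$ are

$$\hat R_n(H)=\mathbf E_\sigma\sup_{h\in H}\Big|\frac2n\sum_{i=1}^n\sigma_ih(Z_i)\Big|,\qquad R_n(H)=\mathbf E\hat R_n(H).$$

In the decision-theoretic setting, $Z=(X,Y)$, and a loss $\mathcal L(y,a)$ is dominated by a cost $\phi(y,a)$. For a class $F$ of decision rules, put $h_f(x,y)=\phi(y,f(x))$ and $\phi\circ F=\{h_f:f\in F\}$. Our starting point is Theorem 8 of Bartlett and Mendelson (2002).

**Theorem 1** *Suppose that $0\le\mathcal L\le\phi\le1$, and let $\tilde\phi(y,a)=\phi(y,a)-\phi(y,0)$. With probability at least $1-\delta$, for all $f\in F$,*

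$$\mathbf E\mathcal L(Y,f(X))\le P_nh_f+R_n(\tilde\phi\circ F)+\sqrt{\frac{8\ln(2/\delta)}n}.$$

The standard refinement rests on Talagrand's inequality with sharp constants (Bousquet, 2002; see also Klein and Rio, 2005). The following form is from Bartlett, Bousquet and Mendelson (2005, Theorem 2.1).

**Theorem 2** *Suppose that every $h\in H$ takes values in $[0,M]$ and has variance at most $v$. Let $\eta>0$ and $r=\ln(1/\delta)/n$. With probability at least $1-\delta$, for all $h\in H$,*

$$Ph\le P_nh+(1+\eta)R_n(H)+\sqrt{2rv}+\Big(\frac13+\frac1\eta\Big)rM.$$

The last two terms depend on the worst function in the class, and only through its variance and range. For one fixed function, much more is known.

**Definition 3** *For an integrable function $h$ and $r>0$, let*

$$\Lambda_h(\lambda)=\ln Pe^{\lambda(Ph-h)},\qquad \Delta_h(r)=\inf_{\lambda>0}\frac{\Lambda_h(\lambda)+r}{\lambda}.$$

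*We call $\Delta_h(r)$ the* Chernoff deviation *of $h$.*

Chernoff's inequality says that $Ph-P_nh>\Delta_h(r)$ has probability at most $e^{-nr}$. By Cramér's theorem, no smaller threshold has this property for all $n$. The familiar tail bounds are upper estimates of $\Delta_h$. For instance, if $h\ge0$ then $Ph-h\le Ph$, and the moment generating function bound behind Bernstein's inequality (Boucheron et al., 2013, Chapter 2) gives

$$\Delta_h(r)\le\sqrt{2r\operatorname{Var}h}+\frac r3Ph.\tag{1}$$

We prove that all functions in a class obey their own Chernoff bounds simultaneously, up to a Rademacher term. For any class of nonnegative integrable functions, Theorem 4 gives

$$Ph\le P_nh+(1+\eta)R_n(H)+\Delta_h(r)+\frac{3r}\eta Ph,\qquad r=\frac1n\ln\frac4{\eta\delta}.$$

Even after weakening this by (1), the largest variance in Theorem 2 has become the variance of $h$, and the range has become the mean of $h$. The price is the term $\ln(4/\eta)$ and the factor $3$. For any class of integrable functions, Theorem 7 gives

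$$Ph\le P_nh+\Delta_h(r)+C\hat R_n(H)\ln\Big(e+\frac{\Delta_h(r)}{\hat R_n(H)}\Big),\qquad r=\frac1n\ln\frac2\delta,$$

and Theorem 10 shows that the last term has the optimal order.

Two earlier results are closest to these. Marchina (2019), following work of Rio (2001) on classes of sets, obtains a Cramér-type rate function for the supremum of an empirical process, up to a corrective term. There the class is uniformly bounded, and the rate comes from the largest log-Laplace transform in the class. Bahmani (2022) gives uniform bounds in terms of individual Chernoff deviations. There the complexity is a generic chaining functional, in a seminorm built from the Cramér transforms of differences of functions. Our bounds use the ordinary Rademacher complexity and ask nothing of these differences.

Other extensions of Talagrand's inequality to unbounded classes involve an envelope function (Adamczak, 2008; Lederer and van de Geer, 2014). Recent bootstrap versions retain the largest variance and the range (Maillard and Saumard, 2026). Lugosi and Mendelson (2020) obtain individual variances for linear functions, using an estimator other than the sample mean.

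Section 2 treats nonnegative costs. Section 3 treats arbitrary costs and gives lower bounds. Section 4 contains examples.

## 2. Risk Bounds

Throughout, $0<\delta<1$, and classes are nonempty and countable so that suprema are measurable. We write $R_n^+(H)$ for the Rademacher complexity defined without the absolute value. It is unchanged when a fixed integrable function is subtracted from every member of $H$. In the setting of Theorem 1, therefore, $R_n^+(\phi\circ F)\le R_n(\tilde\phi\circ F)$. Since $\mathbf E\mathcal L(Y,f(X))\le Ph_f$, we state our bounds for $Ph_f$.

**Theorem 4** *Let $\phi\ge0$ be a cost such that $h_f$ is integrable for every $f\in F$.*

*(a) Fix $\lambda>0$. With probability at least $1-\delta$, for all $f\in F$,*

$$Ph_f\le P_nh_f+R_n^+(\phi\circ F)+\frac{P(e^{-\lambda h_f}-1+\lambda h_f)}\lambda+\frac{\ln(1/\delta)}{\lambda n}.$$

*(b) Fix $0<\eta\le1$ and let $r=\frac1n\ln\frac4{\eta\delta}$. With probability at least $1-\delta$, for all $f\in F$,*

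$$Ph_f\le P_nh_f+(1+\eta)R_n(\phi\circ F)+\Delta_{h_f}(r)+\frac{3r}\eta Ph_f.$$

Part (a) contains Theorem 1. Indeed, $e^{-y}-1+y\le y^2/2$ for $y\ge0$. So if $Ph_f^2\le1$ for all $f$, the best choice of $\lambda$ makes the last two terms at most $\sqrt{2\ln(1/\delta)/n}$.

Both parts come from one exponential inequality. For $\kappa\ge1$ and $0<m\le1$, define

$$c_\kappa(m)=\int_m^1\min(\kappa,1/s)\,ds.$$

This function is nonincreasing and $\kappa$-Lipschitz. It satisfies $c_\kappa(m)\le-\ln m$, with equality for $m\ge1/\kappa$. Also, $c_1(m)=1-m$.

**Theorem 5** *For every class $U$ of nonnegative integrable functions and every $\kappa\ge1$,*

$$\mathbf E\exp\Big(n\sup_{u\in U}\big[c_\kappa(Pe^{-u})-P_nu\big]\Big)\le\exp\big(\kappa nR_n^+(U)\big).$$

This is an analogue, for empirical processes, of the inequality $\mathbf E\exp\sup_t(G_t-\frac12\mathbf EG_t^2)\le\exp\mathbf E\sup_tG_t$ for centered gaussian processes (McMullen, 1991; Vitale, 1996). Grünwald and Mehta (2019) bound a similar integral for bounded losses, by a multiple of a Rademacher complexity plus a variance term. The absence of any such extra term is what preserves the Chernoff deviation.

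The proof replaces one coordinate at a time, as in proofs of the contraction inequality (Meir and Zhang, 2003) and in relaxations for online learning (Rakhlin et al., 2012).

**Proof** By monotone convergence, we may assume that $U$ is finite. Put $c(u)=c_\kappa(Pe^{-u})$ and $g_u=c(u)-u$. We first show that, for all real numbers $(a_u)_{u\in U}$,

$$\ln\mathbf E\exp\max_u\big(a_u+g_u(Z)\big)\le\mathbf E\max_u\big(a_u+2\kappa\sigma u(Z)\big).\tag{2}$$

Subtracting a constant, assume that $\max_ua_u=a_{u_0}=0$. Let

$$M_\pm(z)=\max_u\Big(\frac{a_u}2\pm\kappa\big(u(z)-u_0(z)\big)\Big).$$

Both functions are nonnegative. Since $\mathbf E\sigma u_0(Z)=0$, the right side of (2) equals $PM_++PM_-$.

The function $e^{-y}$ is decreasing and $1$-Lipschitz on $[0,\infty)$, so $c(u)-c(u_0)\le\kappa P(u-u_0)_+$. Moreover, $a_u/2+\kappa(u-u_0)_+\le M_+$ pointwise, because $a_u\le0\le M_+$. Hence

$$\frac{a_u}2+c(u)\le c(u_0)+PM_+.$$

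Next, let $N(z)=\max_u(a_u/2-u(z))$. Then $-u_0\le N\le0$. Since $\kappa a_u\le a_u$, we also have $\kappa(N+u_0)\le M_-$. For every $u$,

$$a_u+g_u\le PM_++c(u_0)+N.$$

The left side of (2) is therefore at most

$$\begin{aligned}
PM_++c(u_0)+\ln Pe^N&\le PM_++c_\kappa(Pe^{-u_0})-c_\kappa(Pe^N)\\
&\le PM_++\kappa P(e^N-e^{-u_0})\\
&\le PM_++\kappa P(N+u_0)\\
&\le PM_++PM_-.
\end{aligned}$$

This proves (2).

For $0\le j\le n$, define

$$\Phi_j=\mathbf E\Big[\max_u\Big(\sum_{i\le j}g_u(Z_i)+2\kappa\sum_{i>j}\sigma_iu(Z_i)\Big)\,\Big|\,Z_1,\dots,Z_j\Big].$$

Fix $Z_1,\dots,Z_{j-1}$, write $\omega=(\sigma_i,Z_i)_{i>j}$, and let $a_u(\omega)$ be the sum of the terms with $i\ne j$. The functional $\psi\mapsto\ln Pe^\psi$ is convex, so Jensen's inequality and (2) give

$$\ln\mathbf E_{Z_j}e^{\Phi_j}\le\mathbf E_\omega\ln\mathbf E_{Z_j}\exp\max_u\big(a_u(\omega)+g_u(Z_j)\big)\le\Phi_{j-1}.$$

Thus $\mathbf Ee^{\Phi_n}\le e^{\Phi_0}$, which is the assertion. ■

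To let $\lambda$ depend on the function, we use the method of mixtures (Robbins, 1970).

**Lemma 6** *Let $H$ be a class of nonnegative integrable functions, and let $1\le\kappa<K$. With probability at least $1-\delta$, for all $h\in H$ and all $\lambda>0$,*

$$c_\kappa(Pe^{-\lambda h})\le\lambda\big(P_nh+KR_n(H)\big)+\frac1n\ln\frac K{(K-\kappa)\delta}.$$

**Proof** Write $R=R_n(H)$. If $R=\infty$ there is nothing to prove, and if $R=0$ every $h$ vanishes almost surely. Otherwise, let

$$\Psi(t)=n\sup\big\{c_\kappa(Pe^{-\lambda h})-\lambda P_nh:\ h\in H,\ \lambda\in(0,t]\cap\mathbb Q\big\}.$$

Theorem 5 gives $\mathbf Ee^{\Psi(t)}\le e^{\kappa ntR}$. Put $a=KnR$. Since $\Psi$ is nondecreasing,

$$\sup_{t>0}e^{\Psi(t)-at}\le\int_0^\infty ae^{-at}e^{\Psi(t)}\,dt.$$

The integral has expectation at most $K/(K-\kappa)$. Markov's inequality gives the result for rational $\lambda$, and continuity gives it for all $\lambda$. ■

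**Proof** *(of Theorem 4)* For (a), apply Theorem 5 with $\kappa=1$ and $U=\{\lambda h_f:f\in F\}$, use Markov's inequality, and divide by $\lambda$.

For (b), apply Lemma 6 with $\kappa=1+\eta/2$ and $K=1+\eta$, so that $K/(K-\kappa)\le4/\eta$ and $\ln\kappa\ge\eta/3$. Fix $h=h_f$. We may assume that $Ph>0$. Put $\lambda_0=\eta/(3Ph)$.

For $\lambda\le\lambda_0$, Jensen's inequality gives $Pe^{-\lambda h}\ge1/\kappa$, and so $c_\kappa(Pe^{-\lambda h})=\lambda Ph-\Lambda_h(\lambda)$. On the event of the lemma, therefore,

$$Ph\le P_nh+(1+\eta)R_n(\phi\circ F)+\inf_{0<\lambda\le\lambda_0}\frac{\Lambda_h(\lambda)+r}\lambda.$$

By convexity, $\Lambda_h(\lambda)/\lambda$ is nondecreasing. Hence, for $\lambda>\lambda_0$,

$$\frac{\Lambda_h(\lambda_0)+r}{\lambda_0}\le\frac{\Lambda_h(\lambda)+r}\lambda+\frac r{\lambda_0}.$$

The restricted infimum is thus at most $\Delta_h(r)+r/\lambda_0$. ■

## 3. Removing the Remainder

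The last term of Theorem 4(b) cannot simply be deleted. Take $M$ atoms, each of probability $1/(nM)$, and let $k=\lceil n^{2/3}\rceil$. Let $H$ consist of the functions $1-\mathbf 1_A$, where $A$ is a set of at most $k$ of these atoms. Then $R_n(H)\le2/\sqrt n+2/n$.

With $\epsilon=k/(nM)$, we have $\Lambda_h(\lambda)\le\ln(1+\epsilon e^\lambda)$. Choosing $\lambda=\ln(1/\epsilon)$ shows that $\sup_h\Delta_h(r)\to0$ as $M\to\infty$, for each fixed $r$. Yet with probability $n^{-k}$ the first $k$ observations fall on the atoms, and then some $h$ has $Ph-P_nh\ge k/n-\epsilon$. For large $n$, this exceeds any fixed multiple of $R_n(H)$.

On that rare event, however, the empirical complexity is also large. We now show that the empirical complexity accounts for all such events.

### 3.1 Arbitrary Integrable Costs

**Theorem 7** *There is an absolute constant $C$ with the following property. Let $H$ be any class of integrable functions, and let $r=\ln(2/\delta)/n$. With probability at least $1-\delta$, for all $h\in H$,*

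$$Ph\le P_nh+\Delta_h(r)+C\hat R_n(H)\ln\Big(e+\frac{\Delta_h(r)}{\hat R_n(H)}\Big).$$

*The last term is read as zero when $\hat R_n(H)=0$.*

When the empirical complexity is small compared with $\Delta_h(r)$, the two penalties sum to $(1+o(1))\Delta_h(r)$. This cannot be improved even for a single function. The proof gives $C=6400$, and we have not tried to optimize this value.

The idea is to select a function on part of the sample and test it on a fresh part, as in progressive validation (Blum et al., 1999) and split likelihood ratio tests (Wasserman et al., 2020). Among the adequate candidates we select the one with the smallest Chernoff parameter, which avoids a union bound over scales.

Write $P_Jh$ for the average of $h(Z_i)$ over $i\in J$, with $P_\emptyset h=0$. The next lemma is a variant of a comparison of Tolstikhin et al. (2015). It is proved in Appendix A.

**Lemma 8** *Fix the sample and a set $I$ of $m$ indices. Let $J$ be a uniformly random subset of $I$ of size $\lfloor m/2\rfloor$, and let $B=I\setminus J$. Then*

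$$\mathbf E_J\,|B|\sup_{h\in H}|P_Bh-P_Jh|\le2n\hat R_n(H).$$

**Proof** *(of Theorem 7)* Put $x=nr$ and $b=n\hat R_n(H)/2$. Samples with $b=\infty$ need not be considered. Let $T$ be the set of pairs $t=(h,\lambda)$ with $h\in H$, $\lambda>0$ rational and $\Lambda_h(\lambda)<\infty$. For such a pair, define

$$g_t=\lambda(Ph-h)-\Lambda_h(\lambda),\qquad \Sigma_t=\lambda b\Big(1+\log_2^+\frac x{\lambda b}\Big),$$

where $\log_2^+=\max(\log_2,0)$, and $\Sigma_t=0$ if $b=0$. Note that $Pe^{g_t}=1$. Call a sample *bad* if $nP_ng_t>x+3200\,\Sigma_t$ for some $t\in T$.

Suppose that the sample is not bad. For $(h,\lambda)\in T$, put $d=(\Lambda_h(\lambda)+r)/\lambda$, so that $d\ge r/\lambda$. Dividing by $n\lambda$ gives

$$Ph-P_nh\le d+1600\hat R_n(H)\Big(1+\log_2^+\frac{2d}{\hat R_n(H)}\Big).$$

Since $\Lambda_h$ is nondecreasing, rational values of $\lambda$ suffice to approach $\Delta_h(r)$. Also, $1+\log_2^+(2y)\le4\ln(e+y)$. So the stated bound holds, and it remains to show that bad samples have probability at most $\delta$. For this we may assume that $T$ is finite, and we list it in order of nondecreasing $\lambda$.

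*Construction of tests.* Order the indices at random, independently of the sample. Let $J_l$ consist of the first $\lfloor n2^{-l}\rfloor$ indices, and put $B_l=J_l\setminus J_{l+1}$. For each integer $j\ge1$, set

$$a=\frac j{640},\qquad y=x+5(j-1),\qquad s_l=\frac{15a\,2^{3l/4}}n,$$

and let $L$ be the least integer $L\ge1$ with $2^{-L}x\le a$. For $0\le l<L$, call $(h,\lambda)\in T$ *eligible at level $l$* if

$$\lambda(Ph-P_{J_{l+1}}h)-\Lambda_h(\lambda)\ge\frac yn-s_l.$$

Let $g^{(l)}=g_t$ for the first eligible $t$, and let $g^{(l)}=0$ if there is none. Define

$$W_j=\sum_{l<L}\sum_{i\in B_l}g^{(l)}(Z_i).$$

Given the ordering, $g^{(l)}$ depends only on the observations indexed by $J_{l+1}$. Integrating out $B_0,B_1,\dots$ in turn gives $\mathbf Ee^{W_j}=1$.

*A bad sample makes some test large.* Fix a bad sample and a pair $t=(h,\lambda)$ that witnesses this. Take $j=\max(1,\lceil640\,\Sigma_t\rceil)$. Then $a\ge\Sigma_t\ge\lambda b$ and $nP_ng_t>y$. If $L\ge2$, then $2^{-(L-1)}x>\lambda b$. So in every case $L\lambda b\le\Sigma_t\le a$. Probabilities in the rest of this step refer to the ordering.

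Khintchine's inequality gives $nP_nh^2\le2b^2$. The variance formula for sampling without replacement, or Cauchy–Schwarz if $J_{l+1}$ is empty, then gives

$$\mathbf E\,\lambda^2(P_{J_{l+1}}h-P_nh)^2\le\frac{\lambda^2P_nh^2}{\max(1,|J_{l+1}|)}\le\frac{8\cdot2^la^2}{n^2}.$$

By Chebyshev's inequality, $t$ is eligible at every level, except with probability at most $\frac8{225}\sum_{l\ge0}2^{-l/2}<\frac18$.

Let $D_l=|B_l|\sup_{h'\in H}|P_{B_l}h'-P_{J_{l+1}}h'|$. Lemma 8 gives $\mathbf ED_l\le4b$. Hence $\lambda\sum_{l<L}D_l\le32a$, except with probability at most $1/8$.

With probability at least $3/4$, both conclusions hold. Every selected pair then has parameter at most $\lambda$. Using $|B_l|\le n2^{-l}$ and $15\sum_{l\ge0}2^{-l/4}<95$, we obtain

$$\begin{aligned}
W_j&\ge\sum_{l<L}|B_l|\Big(\frac yn-s_l\Big)-\lambda\sum_{l<L}D_l\\
&\ge(1-2^{-L})y-95a-32a\\
&\ge x+2.5(j-1)-128a\\
&=x-0.2+2.3(j-1).
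\end{aligned}$$

*Conclusion.* Average over the sample, and apply Markov's inequality to each $e^{W_j}$. This gives

$$\frac34\Pr(\text{bad})\le\sum_{j\ge1}e^{-x+0.2-2.3(j-1)}<\frac32e^{-x}.$$

Thus $\Pr(\text{bad})\le2e^{-x}=\delta$. ■

By duality, Theorem 7 yields a finite-sample form of the upper bound in Sanov's theorem. For the asymptotic statement for empirical processes, see Wu (1994).

**Corollary 9** *Let $H$ be a class of functions with values in $[0,1]$. With probability at least $1-\delta$, there is a probability measure $Q$ such that*

$$\mathrm{KL}(Q\|P)\le\frac{\ln(2/\delta)}n\qquad\text{and}\qquad\sup_{h\in H}|Qh-P_nh|\le C\hat R_n(H)\ln\Big(e+\frac1{\hat R_n(H)}\Big).$$

**Proof** Denote the two right sides by $r$ and $\epsilon$, and let $\mathcal K=\{Q:\mathrm{KL}(Q\|P)\le r\}$. For bounded $h$, the measure $Q_\lambda$ with density proportional to $e^{-\lambda h}$ satisfies

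$$Ph-Q_\lambda h=\frac{\Lambda_h(\lambda)+\mathrm{KL}(Q_\lambda\|P)}\lambda.$$

Choose $\lambda$ so that the divergence equals $r$, or let $\lambda\to\infty$ if it never does. This shows that $\inf_{Q\in\mathcal K}Qh\le Ph-\Delta_h(r)$.

Apply Theorem 7 to the absolutely convex combinations of $H$ with rational coefficients. This class has the same empirical complexity as $H$, and its members have $\Delta_h(r)\le1$. We obtain $\inf_{Q\in\mathcal K}(Qh-P_nh)\le\epsilon$ on this class, and by continuity on the whole absolutely convex hull.

The densities of $\mathcal K$ form a convex, weakly compact subset of $L_1(P)$. The minimax theorem therefore provides one $Q\in\mathcal K$ that works for the whole hull. The hull contains both $H$ and $-H$. ■

### 3.2 The Logarithm Is Necessary

**Theorem 10** *For every integer $L\ge2$ there is a $\delta>0$ with the following property. For every $n\ge4^L$, there are a distribution $P$, a finite class $H$ of functions with values in $[-1,0]$, and a number $\rho>0$ such that, with $r=\ln(2/\delta)/n$,*

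*(a) $R_n(H)\le\rho$, and $\Delta_h(r)\le2^{L-3}\rho$ for all $h\in H$;*

*(b) with probability greater than $\delta$, we have $\hat R_n(H)\le\rho$ and, for some $h\in H$,*

$$Ph\ge P_nh+\Delta_h(r)+\frac{L\rho}{16}.$$

The proof is in Appendix B. Since $L$ is arbitrary and $L\ge\ln(e+\Delta_h(r)/\rho)$, no function of slower growth can replace the logarithm in Theorem 7. This remains so if $\hat R_n$ is replaced by $\hat R_n+R_n$. It also remains so for costs in $[0,1]$: when $n=4^L$, adding $1$ to every function in the construction increases the complexities by at most $\rho/4$.

## 4. Examples

Any upper estimate of $Pe^{-\lambda h}$ for a single function can now be turned into a uniform risk bound. We give three instances.

### 4.1 Classification

Let $\mathrm{kl}(q,p)$ denote the relative entropy between Bernoulli distributions with means $q$ and $p$.

**Theorem 11** *Let $H$ be a class of functions with values in $[0,1]$. For $h\in H$, put $p=\min(Ph,1/2)$ and $q=P_nh+4R_n(H)$. With probability at least $1-\delta$, for all $h\in H$, either $p\le q$ or*

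$$\mathrm{kl}(q,p)\le\frac{\ln(2/\delta)}n.$$

Thus, for risks up to $1/2$, the relative entropy bound for a test set remains valid on the training set, once the training error is increased by $4R_n(H)$ and $\delta$ is halved.

**Proof** Use Lemma 6 with $\kappa=2$ and $K=4$. By convexity, $Pe^{-\lambda h}\le1-p+pe^{-\lambda}$, and the right side is at least $1/2$. Hence, for all $\lambda>0$,

$$-\ln(1-p+pe^{-\lambda})-\lambda q\le\frac{\ln(2/\delta)}n.$$

When $q<p$, the supremum of the left side is $\mathrm{kl}(q,p)$. ■

### 4.2 Heavy-Tailed Costs

The next bound adapts to whichever moments each function has. No moment bound common to the class is assumed.

**Theorem 12** *Let $H$ be a class of nonnegative integrable functions. With probability at least $1-\delta$, for all $h\in H$ and all $1<p\le2$,*

$$Ph\le P_nh+2R_n(H)+(Ph^p)^{1/p}\Big(\frac p{p-1}\cdot\frac{\ln(2/\delta)}n\Big)^{1-1/p}.$$

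**Proof** For $y\ge0$, we have $e^{-y}-1+y\le\int_0^y\min(s,1)\,ds\le y^p/p$. Lemma 6 with $\kappa=1$ and $K=2$ therefore gives

$$Ph\le P_nh+2R_n(H)+\frac{\lambda^{p-1}Ph^p}p+\frac{\ln(2/\delta)}{\lambda n}$$

for all $\lambda>0$. Minimize over $\lambda$. ■

### 4.3 Kernel Methods

Let $k$ be a possibly unbounded kernel with $\mathbf Ek(X,X)<\infty$. Let $F$ be the ball of radius $B$ in its Hilbert space, which we assume to be separable. For labels in $\{\pm1\}$ and $\gamma>0$, take the unclipped hinge cost $\phi(y,a)=(1-ya/\gamma)_+$.

**Theorem 13** *Let $r=\ln(4/\delta)/n$. With probability at least $1-\delta$, for all $f\in F$,*

$$P(Yf(X)\le0)\le P_nh_f+\frac{8B}\gamma\sqrt{\frac{\mathbf Ek(X,X)}n}+\frac4{\sqrt n}+\sqrt{2r\operatorname{Var}h_f}+\frac{10r}3Ph_f.$$

**Proof** We use two facts from Bartlett and Mendelson (2002, Lemma 22 and Theorem 12). First, $R_n(F)\le2B\sqrt{\mathbf Ek(X,X)/n}$. Second, composition with an $\ell$-Lipschitz function that vanishes at zero multiplies $R_n$ by at most $2\ell$.

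Apply the second fact to $\phi-1$. The constant function $1$ has complexity at most $2/\sqrt n$, so $R_n(\phi\circ F)\le2R_n(F)/\gamma+2/\sqrt n$. Now use Theorem 4(b) with $\eta=1$, together with (1), on a countable dense subset of $F$. The resulting bound on $Ph_f$ extends to all of $F$ by continuity. ■

## Appendix A. Proof of Lemma 8

By Jensen's inequality, $\mathbf E_\sigma\sup_h|\sum_{i\in I}\sigma_ih(Z_i)|\le n\hat R_n(H)/2$. This settles the case $m\le1$, so let $k=\lfloor m/2\rfloor\ge1$.

Order $I$ at random, and let $J$ be the last $k$ indices. Independently, let $N$ be binomial with parameters $m$ and $1/2$. Give the sign $+1$ to the first $N$ indices and $-1$ to the rest. These signs are independent and uniform.

Given $J$, the signs have a common mean $\alpha$ on $B$ and a common mean $-\beta$ on $J$. Their sum has conditional mean zero, so $\alpha|B|=\beta k$. Also,

$$\beta=1-\frac2k\mathbf E(N-|B|)_+.$$

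Write $N$ as a sum of $m$ fair bits, and let $N'$ be the sum of the first $2k$. Then $N-|B|\le N'-k$. Grouping the bits in pairs gives $\mathbf E(N'-k)_+\le k/4$. Hence $\beta\ge1/2$, and $\alpha\ge1/4$ because $|B|\le2k$. Finally,

$$\mathbf E\Big[\sum_{i\in I}\sigma_ih(Z_i)\,\Big|\,J\Big]=\alpha|B|(P_Bh-P_Jh),$$

and another use of Jensen's inequality completes the proof. ■

## Appendix B. Proof of Theorem 10

The construction nests $L$ Reed–Solomon codes. Each code increases the probability of a perfect fit by the same factor. Because of the nesting, a competing function can exploit only one code to correlate with random signs.

*The class.* Set

$$m=4^L,\qquad q=m^2,\qquad w_j=2^{L-j},\qquad d_j=m/w_j\qquad(1\le j\le L).$$

Let $W=\sum_jw_j=2^L-1$, and put

$$\rho=\frac{8m}{nW},\qquad\delta=\frac14e^{-m}q^{-m(W-L)}.$$

Let $K_j$ be the field with $q^{w_j}$ elements. It contains the field $\mathbb F_q$. With probability $m/n$, an observation is *active*, and it is then a uniform point $(s,y_1,\dots,y_L)$ of $\mathbb F_q\times K_1\times\dots\times K_L$. Otherwise it is a fixed null point.

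Let $\theta=(p_1,\dots,p_L)$ range over the tuples in which $p_j$ is a polynomial over $K_j$ of degree less than $d_j$. Put $v_\theta=0$ at the null point, and

$$v_\theta(s,y_1,\dots,y_L)=\sum_{j=1}^Lw_j\,\mathbf 1\big(y_i=p_i(s)\text{ for all }i\le j\big).$$

The class $H$ consists of the functions $h_\theta=-v_\theta/W$.

*Chernoff deviations.* An observation matches the first $j$ polynomials with probability $(m/n)q^{-(w_1+\dots+w_j)}$. Hence $Pq^{v_\theta}\le1+mL/n$. Taking $\lambda=W\ln q$ in Definition 3 gives

$$\Delta_{h_\theta}(r)\le Ph_\theta+\frac{mL+\ln(2/\delta)}{nW\ln q}\le Ph_\theta+\frac mn-\frac{mL}{2nW}.\tag{3}$$

The second step uses $mL+m+\ln8\le2mL$ and $\ln q\ge4$. In particular, $\Delta_{h_\theta}(r)\le m/n\le2^{L-3}\rho$.

*Expected complexity.* Let $N(p_1)$ be the number of active observations with $y_1=p_1(s)$. Then $|\sum_i\sigma_ih_\theta(Z_i)|\le N(p_1)$ and $\mathbf Eq^{w_1N(p_1)}\le e^m$. There are $q^m$ choices of $p_1$, so Jensen's inequality gives

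$$\mathbf E\max_{p_1}N(p_1)\le\frac{m\ln q+m}{w_1\ln q}\le\frac{4m}W.$$

Thus $R_n(H)\le\rho$, which completes the proof of (a).

*The event.* Let $E$ be the event that exactly $m$ observations are active, that their values of $s$ are distinct, and that some $\theta$ matches all of them at all levels. The first requirement has probability at least $(1-m/n)^{n-m}\ge e^{-m}$. Given the first, the second has probability at least $1/2$. Given both, polynomial interpolation shows that the third has probability

$$\prod_{j=1}^L|K_j|^{d_j-m}=q^{-m(W-L)}.$$

So $\Pr(E)\ge2\delta$. On $E$, the matching $\theta$ has $P_nh_\theta=-m/n$, and (3) gives

$$Ph_\theta-P_nh_\theta-\Delta_{h_\theta}(r)\ge\frac{mL}{2nW}=\frac{L\rho}{16}.$$

*Empirical complexity.* On $E$, consider $\theta'\ne\theta$, and let $j$ be the first level at which the two differ. Their $j$th polynomials agree at fewer than $d_j$ points. On the active observations, $v_{\theta'}$ therefore equals the constant $w_1+\dots+w_{j-1}$, except at fewer than $d_j$ points, where it is larger by at most $2w_j$. Hence every $h\in H$, including $h_\theta$, satisfies

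$$\Big|\sum_{i=1}^n\sigma_ih(Z_i)\Big|\le\Big|\sum_{i\text{ active}}\sigma_i\Big|+\frac{2m}W.$$

It follows that $\hat R_n(H)\le\frac2n\big(\sqrt m+\frac{2m}W\big)\le\rho$ on $E$, which proves (b). ■

## References

R. Adamczak. A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electronic Journal of Probability*, 13:1000–1034, 2008.

S. Bahmani. Instance-dependent uniform tail bounds for empirical processes. arXiv:2209.10053, 2022.

P. L. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 33:1497–1537, 2005.

P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

A. Blum, A. Kalai, and J. Langford. Beating the hold-out: Bounds for K-fold and progressive cross-validation. In *COLT*, 1999.

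S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334:495–500, 2002.

P. D. Grünwald and N. A. Mehta. A tight excess risk bound via a unified PAC-Bayesian–Rademacher–Shtarkov–MDL complexity. In *ALT*, 2019.

T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Annals of Probability*, 33:1060–1077, 2005.

J. Lederer and S. van de Geer. New concentration inequalities for suprema of empirical processes. *Bernoulli*, 20, 2014.

G. Lugosi and S. Mendelson. Multivariate mean estimation with direction-dependent accuracy. Preprint, 2020.

G. Maillard and A. Saumard. Concentration of the bootstrap empirical process, with applications to statistical inference. arXiv:2603.29415, 2026.

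A. Marchina. About the rate function in concentration inequalities for suprema of bounded empirical processes. *Stochastic Processes and their Applications*, 129, 2019.

P. McMullen. Inequalities between intrinsic volumes. *Monatshefte für Mathematik*, 111:47–53, 1991.

R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.

A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: From value to algorithms. In *NIPS*, 2012.

E. Rio. Inégalités de concentration pour les processus empiriques de classes de parties. *Probability Theory and Related Fields*, 119:163–175, 2001.

H. Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41:1397–1409, 1970.

I. Tolstikhin, N. Zhivotovskiy, and G. Blanchard. Permutational Rademacher complexity: A new complexity measure for transductive learning. In *ALT*, 2015.

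R. A. Vitale. The Wills functional and Gaussian processes. *Annals of Probability*, 24:2172–2178, 1996.

L. Wasserman, A. Ramdas, and S. Balakrishnan. Universal inference. *Proceedings of the National Academy of Sciences*, 117:16880–16890, 2020.

L. Wu. Large deviations, moderate deviations and LIL for empirical processes. *Annals of Probability*, 22:17–27, 1994.
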